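# Is a Constraint Qualification Needed for Consistency of SAA in Analytic Stochastic MPCC Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sur proved that cluster points of C- and A-type Fritz John points of sample average approximations (SAA) of a stochastic program with complementarity constraints are stationary when there is no nonzero abnormal multiplier. We remove this constraint qualification for analytic integrands with an integrable holomorphic bound, on a given compact box, and for generic distributions. Here generic means open, dense and of full measure in any convex complete class of distributions. For large samples, a single bi-Lipschitz homeomorphism close to the identity maps the A-, C-, M- and strongly stationary points and the local and global minimizers of the true problem onto those of the SAA problem. Each SAA set therefore converges to the true set in Hausdorff distance, at rate $N^{-1/2}$ under a second moment condition. A second theorem, in which only some constraints are analytic, contains Sur's theorems as a special case. Examples show that some distributions must be excluded and that $C^\infty$ integrands are not enough.

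**Key Words:** Stochastic mathematical programming with complementarity constraints, Sample average approximation, Consistency, Generic distribution, Subanalytic sets.

## 1 Introduction

We study the one-stage stochastic mathematical program with complementarity constraints (SMPCC)

$$\min_{x\in\mathbb R^n}\ E[f(x,\xi)]\quad\text{subject to}\quad 0\le E[G(x,\xi)]\perp E[H(x,\xi)]\ge 0. \tag{1.1}$$

Here $f$ is real valued, $G$ and $H$ take values in $\mathbb R^l$, and $\xi$ has distribution $\pi$ on a measurable space $\Xi$. The model goes back to Birbil, Gürkan and Listes [3]. The SAA method replaces each expectation by an average over a sample. One then asks whether the stationary points of the sampled problem approach those of (1.1).

Meng and Xu [16] treated weakly stationary points. Liu, Xu and Lin [13] treated M-stationary points, and Liu, Xu and Ye [14] analysed a penalized scheme. Sur [23] showed that strongly stationary estimators can be inconsistent even under SMPCC-LICQ. In [24, Theorems 3.1 and 3.2] he proved consistency of C- and A-stationary estimators under the corresponding no nonzero abnormal multiplier constraint qualification (NNAMCQ). That paper ends by asking whether SAA is an efficient method when SMPCC-LICQ holds.

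The consistency theorems for constrained stationary points that we know, including the recent conic one in [7], rely on a constraint qualification. Lew, Bonalli and Pavone [12] avoid one for global minimizers by relaxing the sampled constraints. For deterministic algorithms, the weak qualifications of cone continuity type [2, 15, 20] serve the same purpose as NNAMCQ.

Genericity offers another route. MPCC-LICQ holds after a generic perturbation of the functions [22]. Changing the distribution, however, cannot remove a degeneracy built into the integrands (Example 2.1). Tame problems depending on finitely many parameters are stable for almost every parameter [4, 5], but sampling errors need not lie in a finite-dimensional space. Correspondences between true and empirical critical points are known for unconstrained problems under a Morse condition [17].

Our main result, Theorem 3.1, assumes analytic integrands and a generic distribution, and concerns the points in a compact box. In this setting it strengthens [24] in four ways.

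- No constraint qualification or second order condition is imposed, and the SAA problem is not modified.
- Convergence is two-sided. The true and the sampled solution sets are eventually homeomorphic, by a map that moves points by at most a constant times the sampling error.
- Strongly stationary points and local and global minimizers are covered. This gives a positive answer to the closing question of [24] in this setting, with or without SMPCC-LICQ.
- Under a second moment condition the rate is $N^{-1/2}$, and estimators of isolated solutions are asymptotically normal.

A stationary set need not be closed, and the cluster points of the estimators form exactly its closure. Theorem 3.2 treats inexact estimators when the objective and some constraints are only $C^1$. Its qualification is weaker than NNAMCQ. When no constraint is declared analytic, it reduces to the theorems of [24] and holds for every distribution.

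The proof writes the sampling error as a combination of finitely many fixed functions with small analytic coefficients. It then trivializes the resulting finite-dimensional family and solves a fixed point equation. The tools are Frisch's finiteness theorem [6] and Lipschitz triviality, due to Parusiński [18] and Valette [25]. Noetherian arguments for analytic integrands are also used in singular learning theory [26].

Section **2** gives the definitions and three examples. Section **3** proves the consistency theorems, and Section **4** concludes.

## 2 Stationarity Concepts and Constraint Qualifications

For a deterministic $C^1$ triple $F=(f,G,H)$, let $P(F)$ be the problem of minimizing $f(x)$ subject to $0\le G(x)\perp H(x)\ge0$. Put $\Phi(x,\xi)=(f,G,H)(x,\xi)$ and $F_\pi=E_\pi[\Phi(\cdot,\xi)]$, so that (1.1) is $P(F_\pi)$. At a feasible point, $\alpha$, $\beta$ and $\gamma$ denote the sets of indices with $G_i=0<H_i$, with $G_i=H_i=0$, and with $G_i>0=H_i$, respectively.

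**Definition 2.1** (see [21, 24]). Multipliers $\lambda_i=(\lambda_i^G,\lambda_i^H)$ obey the *sign rules of type* $\tau\in\{W,A,C,M,S\}$ at $x$ if $\lambda_i^H=0$ on $\alpha$, $\lambda_i^G=0$ on $\gamma$, and the following holds on $\beta$:

- W (weak): no restriction;
- A: $\lambda_i^G\ge0$ or $\lambda_i^H\ge0$;
- C: $\lambda_i^G\lambda_i^H\ge0$;
- M: $\lambda_i^G\lambda_i^H=0$, or both are positive;
- S (strong): both are nonnegative.

A feasible $x$ is a *$\tau$-type Fritz John point* if such multipliers and some $\lambda_0\ge0$, not all zero, satisfy

$$\lambda_0\nabla f(x)=\sum_{i=1}^l\big(\lambda_i^G\nabla G_i(x)+\lambda_i^H\nabla H_i(x)\big). \tag{2.1}$$

It is *$\tau$-stationary* if one can take $\lambda_0=1$. Multipliers that obey the sign rules and satisfy (2.1) with $\lambda_0=0$ are *abnormal*. The *$\tau$-type NNAMCQ* says that all abnormal multipliers vanish.

By Tarski–Seidenberg, feasibility and each Fritz John or stationarity property is a semialgebraic condition on $(F(x),\nabla F(x))$. For $\tau\ne S$, the set of quadruples $(G_i,H_i,\lambda_i^G,\lambda_i^H)$ allowed by feasibility and the sign rules is closed. Indeed, the rule on $\beta$ is closed and holds whenever one of the two multipliers is zero.

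A *box* is a product of compact intervals of positive length. We fix a box $X\subset\mathbb R^n$. The following conditions are used only in Theorem 3.2.

**Definition 2.2.** Fix $\tau\in\{W,A,C,M\}$ and $I\subset\{1,\dots,l\}$. If $x$ satisfies the constraints indexed by $I$, let $Q(F,x)$ be the cone of all sums $\sum_{i\in I}(\lambda_i^G\nabla G_i(x)+\lambda_i^H\nabla H_i(x))$ that obey the sign rules of type $\tau$. Otherwise let $Q(F,x)=\emptyset$. At a feasible $x^*\in X$ we consider:

- **(Q1)** If $y^k\in X$, $w^k\in Q(F,y^k)$ and $(y^k,w^k)\to(x^*,w)$, then $w\in Q(F,x^*)$.
- **(Q2)** Every abnormal multiplier at $x^*$ has $\lambda_i=0$ for all $i\notin I$.

NNAMCQ implies both conditions. For (Q1), unbounded multipliers of the $w^k$ would give, after normalization, a nonzero abnormal multiplier, and bounded ones converge along a subsequence. For $I=\emptyset$, (Q1) is automatic and (Q2) is NNAMCQ.

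When $I$ contains all indices, (Q2) is void and (Q1) is cone continuity along feasible sequences only. The conditions in [2, 15, 20] also test infeasible sequences. For instance, the pair $(G,H)=(|x|^2,1)$ satisfies (Q1) at $0$ but fails cone continuity there.

**Definition 2.3.** A class $\mathcal P$ of distributions on $\Xi$ is *complete* if every measurable real function with mean zero under all $\pi\in\mathcal P$ vanishes $\pi$-almost surely for all $\pi\in\mathcal P$.

This is the usual statistical notion. Given a finite measurable function $\kappa\ge0$, the following classes are convex and complete:

- all distributions that integrate $\kappa$;
- all such distributions with a density with respect to a given $\sigma$-finite measure;
- all finite mixtures of nondegenerate normal distributions, if these integrate $\kappa$.

The next three examples show what a theorem without constraint qualifications has to assume.

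**Example 2.1 (exceptional distributions).** Let $\mu=E[\xi]$ and consider

$$\min\ x\quad\text{subject to}\quad 0\le E[\xi x]\perp x^2\ge0 .$$

If $\mu\neq0$, the only feasible point is $0$. It is C-, A- and M-stationary with multiplier $(1/\mu,0)$. The multiplier $(0,1)$ is abnormal, so every type of NNAMCQ fails at $0$ for every distribution.

If $\mu=0$, every point is feasible and none is W-stationary. Yet if $\xi$ has a density, the sample mean is almost surely nonzero, and $0$ is a C- and A-stationary point of every SAA problem. So some distributions must be excluded. Moreover, consistency fails throughout the convex but incomplete class of centred distributions with densities.

**Example 2.2 (convexity of the class).** Let $\xi\sim N(\theta,1)$ with $|\theta|<1$. This class is complete but not convex. Minimize $x_2$ with the two pairs

$$(x_1-\xi,\ 1),\qquad \big(((\xi-x_1)^2-1)x_2,\ x_2^2\big).$$

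The expectation of $G_2$ is $(\theta-x_1)^2x_2$, whose gradient vanishes on the feasible line $x_1=\theta$. Hence there is no W-stationary point. Let $\bar\xi_N$ and $s_N^2$ be the mean and variance of the empirical distribution. Almost surely, $(\bar\xi_N,0)$ is C- and A-stationary for the SAA problem, with $\lambda_2^G=1/(s_N^2-1)$ and all other multipliers zero. Consistency fails for every $\theta$.

**Example 2.3 (smooth integrands).** Let $\xi\in\{0,1\}$ have mean $p$, and enumerate the rationals of $[0,1]$ as $q_1,q_2,\dots$. Choose $\varphi\in C^\infty(\mathbb R^2)$ whose zero set is the closed set

$$\{x_2\le0\}\cup\{(q_k,1/k):k\ge1\}.$$

Put $\psi(s)=e^{-1/s}$ for $s>0$ and $\psi(s)=0$ otherwise. Minimize $x_3$ subject to

$$E[x_1-\xi]=0,\qquad \varphi(x_1,x_2)=0,\qquad \psi(x_2)x_3=0,$$

each equation being written as a pair with $H_i\equiv1$.

For irrational $p$ the feasible set is $\{x_1=p,\ x_2\le0\}$. There all constraint gradients have third component zero, so no point is W-stationary. No point is a local minimizer either.

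The sample mean equals some $q_{k(N)}$, and $k(N)\to\infty$ almost surely. The point $(q_{k(N)},1/k(N),0)$ is an isolated feasible point of the SAA problem and is strongly stationary. These points converge to $(p,0,0)$. Thus, with $C^\infty$ integrands, consistency can fail for almost every distribution.

## 3 Consistency of the SAA Estimators

Let $\xi^1,\xi^2,\dots$ be independent with distribution $\pi$. The SAA problem is $P(F_N)$, where

$$F_N=\frac1N\sum_{k=1}^N\Phi(\cdot,\xi^k).$$

For a box $K\subset\mathbb R^d$, write $K_r=\{z\in\mathbb C^d:\operatorname{dist}(z,K)<r\}$.

**Assumption 3.1.** There are a box $K$ containing $X$ in its interior and a number $\rho>0$ such that each $\Phi(\cdot,\xi)$ extends holomorphically to $K_\rho$, each $\Phi(z,\cdot)$ is measurable, and $\kappa(\xi)=\sup_{z\in K_\rho}|\Phi(z,\xi)|$ is finite. The class $\mathcal P$ is nonempty, convex and complete, and $E_\pi[\kappa]<\infty$ for all $\pi\in\mathcal P$.

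No regularity in $\xi$ is required beyond measurability.

**Definition 3.1.** A subclass $\mathcal G\subset\mathcal P$ is *generic* if the following two conditions hold.

(i) It is open in $\mathcal P$ for the distance $\int(1+\kappa)\,d|\pi-\pi'|$.

(ii) There are $\pi_0,\dots,\pi_m\in\mathcal P$ such that, for every $\pi\in\mathcal P$ and every $\varepsilon\in(0,1]$,

$$(1-\varepsilon)\pi+\varepsilon\sum_{j=0}^m t_j\pi_j\in\mathcal G$$

for Lebesgue almost every probability vector $(t_0,\dots,t_m)$.

Condition (ii) implies that $\mathcal G$ is dense. It is a form of prevalence in the sense of [1, 8]. Throughout, Lebesgue measure on a zero-dimensional space is the unit mass.

Let $\mathcal H(K,r)$ be the real separable Hilbert space of square integrable holomorphic functions on $K_r$ that are real at real points. By Cauchy's estimates, its norm controls the supremum of every derivative on $K_{r'}$ for $r'<r$. The map $\xi\mapsto\Phi(\cdot,\xi)$ into $\mathcal H(K,\rho)^{1+2l}$ is weakly measurable, and its norm is at most a constant times $\kappa$. It is therefore Bochner integrable, with mean $F_\pi$.

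Fix $\pi_0\in\mathcal P$ and put

$$F_0=F_{\pi_0},\qquad V_0=\operatorname{span}\{F_\pi-F_0:\pi\in\mathcal P\},\qquad V=\operatorname{cl}V_0,\qquad \mathcal A=F_0+V .$$

Call $\mathcal U\subset\mathcal A$ *generic* if it is open and there is a finite-dimensional subspace $V_1\subset V_0$ such that, for every $F\in\mathcal A$, we have $F+v\in\mathcal U$ for almost every $v\in V_1$. By Fubini's theorem, $V_1$ may be replaced by any larger finite-dimensional subspace of $V_0$. Hence finite intersections of generic sets are generic.

**Lemma 3.1.** *If $\mathcal U\subset\mathcal A$ is generic, so is $\{\pi\in\mathcal P:F_\pi\in\mathcal U\}$. For every $\pi\in\mathcal P$, almost surely $F_N\in\mathcal A$ for all $N$, and $e_N:=\|F_N-F_\pi\|\to0$.*

**Proof.** The map $\pi\mapsto F_\pi$ is Lipschitz for the distance in Definition 3.1, which gives openness. Enlarge $V_1$ so that it has a basis $F_{\pi_j}-F_0$, $1\le j\le m$. The mixture in Definition 3.1 has mean

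$$F_{(1-\varepsilon)\pi+\varepsilon\pi_0}+\varepsilon\sum_{j=1}^m t_j(F_{\pi_j}-F_0),$$

which lies in $\mathcal U$ for almost every $t$.

For $z\in V^\perp$, the function $\xi\mapsto\langle\Phi(\cdot,\xi)-F_0,z\rangle$ has mean zero under every member of $\mathcal P$. By completeness it vanishes almost surely. Letting $z$ run through a countable basis gives $\Phi(\cdot,\xi)\in\mathcal A$ almost surely, and so $F_N\in\mathcal A$. The last claim is the strong law of large numbers in a separable Hilbert space. ∎

We use three known facts. *Definable* means globally subanalytic.

**(F1)** [25, Chapters 1 and 2] Definable sets are stable under Boolean operations, projections and closure. They include semialgebraic sets and the graphs over a box of functions analytic near that box. Any finite collection of them admits a finite decomposition into analytic cells. In particular, a definable null subset of $\mathbb R$ is finite.

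**(F2)** [6] The ring of germs of real analytic functions along a box is Noetherian.

**(F3)** Let $K\subset\mathbb R^d$ be a box and let $Y_1,\dots,Y_s\subset K\times\mathbb R^m$ be definable. For almost every $t_0\in\mathbb R^m$ there are a closed ball $B$ centred at $t_0$ and a bi-Lipschitz homeomorphism $(w,t)\mapsto(\theta(w,t),t)$ of $K\times B$ such that $\theta(w,t_0)=w$ and

$$(\theta(w,t),t)\in Y_i\iff(w,t_0)\in Y_i\qquad(1\le i\le s).$$

Fact (F3) is generic Lipschitz triviality [18]. For this form, see [25, Corollary 3.2.12 and Remark 3.2.13] and the refinement following them, which gives Lipschitz dependence on $t$ on compact sets.

In the next two lemmas, $K$ is an arbitrary box in some $\mathbb R^d$. An *analytic operator* on $K$ is a continuous affine map $T:\mathcal A\to\mathcal H(K,r)^q$, for some $r$ and $q$. We write $\dot T$ for its linear part. After decreasing $r$, analytic operators are preserved by concatenation, differentiation, addition of dummy variables and restriction to a diagonal.

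A family $(S(F))_{F\in\mathcal A}$ of subsets of $K$ is *pointwise* if

$$S(F)=\{u\in K:(u,TF(u))\in Z\}$$

for an analytic operator $T$ and a definable set $Z$. Pointwise families are preserved by Boolean operations, Cartesian products and restriction to a diagonal.

**Lemma 3.2.** *Let $T$ be an analytic operator on $K$. There are linearly independent $v_1,\dots,v_m\in V_0$ and an analytic operator $F\mapsto a_F=(a_{F,1},\dots,a_{F,m})$ such that, for all $F\in\mathcal A$ and $t\in\mathbb R^m$,*

$$TF=TF_0+\sum_{j=1}^m a_{F,j}\,\dot Tv_j\quad\text{on }K,\qquad a_{F+\sum_j t_jv_j}=a_F+t. \tag{3.1}$$

**Proof.** By (F2), the module generated by $\dot T(V)$ over the analytic germs along $K$ has generators $\dot Tw_1,\dots,\dot Tw_p$ with $w_j\in V$. Consider the Hilbert spaces

$$\mathcal E_k=\Big\{(v,b)\in V\times\mathcal H(K,1/k)^p:\ \dot Tv=\sum_j b_j\,\dot Tw_j\text{ on }K\Big\}.$$

Every germ along $K$ belongs to some $\mathcal H(K,1/k)$, so the projections of the $\mathcal E_k$ cover $V$. By Baire's theorem one projection has nonmeagre range, and by the open mapping theorem it is onto. A bounded surjection of Hilbert spaces has a bounded linear right inverse. We obtain a bounded linear map $b:V\to\mathcal H(K,1/k)^p$ with

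$$\dot Tv=\sum_jb_j(v)\,\dot Tw_j .$$

Choose $w_j'\in V_0$ close to $w_j$. Then

$$\dot Tw'_j=\sum_i\big(\delta_{ij}+b_i(w_j'-w_j)\big)\dot Tw_i .$$

If the approximation is close enough, this coefficient matrix is within $1/2$ of the identity on $K_{r'}$, for some $r'>0$. It then has a bounded holomorphic inverse there. Let $v_1,\dots,v_m$ be a basis of the span of the $w'_j$. Inverting the matrix and expanding in this basis gives a bounded linear map $c:V\to\mathcal H(K,r')^m$ with $\dot Tv=\sum_jc_j(v)\,\dot Tv_j$.

Finally, write $F-F_0=\sum_js_jv_j+v^\perp$, with $v^\perp$ orthogonal to all $v_j$, and set $a_F=s+c(v^\perp)$. Both identities in (3.1) follow. ∎

**Lemma 3.3.** *Let $S_1,\dots,S_s$ be pointwise families on $K$. There are a generic set $\mathcal U$ and pointwise families $\bar S_i$ with the following properties. For each $F\in\mathcal U$ there are $\delta,L>0$ and bi-Lipschitz homeomorphisms $h_{F'}:K\to K$, defined for $F'\in\mathcal A$ with $\|F'-F\|<\delta$, such that:*

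*(a) $h_{F'}(S_i(F))=S_i(F')$ for all $i$, and $|h_{F'}(u)-u|\le L\|F'-F\|$ on $K$;*

*(b) if $u$ is isolated in some $S_i(F)$, then $F'\mapsto h_{F'}(u)$ is $C^1$;*

*(c) $\bar S_i(F)=\operatorname{cl}S_i(F)$ for all $i$.*

**Proof.** Concatenate the operators that define the $S_i$ and apply Lemma 3.2. The finitely many functions $TF_0,\dot Tv_j$ are analytic near $K$. Hence there are definable sets $Z_i\subset K\times\mathbb R^m$ with

$$S_i(F)=\{u:(u,a_F(u))\in Z_i\}.$$

Define $\bar S_i$ by the same formula with $\operatorname{cl}Z_i$ in place of $Z_i$.

*Step 1: a finite-dimensional family.* Fix $F_1\in\mathcal A$ and put

$$Y_i=\{(u,t)\in K\times\mathbb R^m:(u,a_{F_1}(u)+t)\in Z_i\},\qquad t_F=a_F-a_{F_1}.$$

Then $u\in S_i(F)$ if and only if $(u,t_F(u))\in Y_i$. The same relation holds between $\bar S_i$ and $\operatorname{cl}Y_i$.

Apply (F3) to all the $Y_i$ and their closures. The points $(u,t)$ with $u$ isolated in the fibre of $Y_i$ over $t$ form a definable set with finite fibres. By cell decomposition, near almost every $t_0$ this set is a finite union of disjoint graphs of analytic functions of $t$. Fix $t_0$ for which this holds for all $i$ and for which (F3) holds. Shrink $B$ so that both descriptions are valid on it.

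Let $\chi(\cdot,t)$ be the inverse of $\theta(\cdot,t)$. Let $\Lambda>0$ be a Lipschitz constant of $\theta$ and $\chi$ in each argument. Put $F_*=F_1+\sum_jt_{0,j}v_j$. By (3.1), $t_{F_*}$ is the constant function $t_0$. So there is an open ball $\mathcal B\subset\mathcal A$ about $F_*$ such that, for $F\in\mathcal B$,

$$t_F(K)\subset\operatorname{int}B,\qquad \sup_K\|Dt_F\|\le\frac1{2\Lambda}. \tag{3.2}$$

*Step 2: the homeomorphisms.* For $F\in\mathcal B$ define $\chi_F(u)=\chi(u,t_F(u))$. This map is Lipschitz, and by (F3)

$$u\in S_i(F)\iff\chi_F(u)\in S_i(F_*),\qquad u\in\bar S_i(F)\iff\chi_F(u)\in\bar S_i(F_*).$$

For $w\in K$, the equation $\chi_F(u)=w$ is equivalent to

$$u=\theta(w,t_F(u)). \tag{3.3}$$

By (3.2) and the convexity of $K$, the right side is a contraction of $K$ with constant $1/2$. Hence (3.3) has exactly one solution $g_F(w)$, and $g_F=\chi_F^{-1}$. Subtracting two instances of (3.3) gives

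$$|g_F(w)-g_{F'}(w')|\le2\Lambda\Big(|w-w'|+\sup_K|t_F-t_{F'}|\Big).$$

Thus $g_F$ is bi-Lipschitz. For $F,F'\in\mathcal B$, the map $h_{F'}=g_{F'}\circ g_F^{-1}$ satisfies (a).

*Step 3: isolated points and closures.* Let $u$ be isolated in $S_i(F)$. Then $w=\chi_F(u)$ is isolated in $S_i(F_*)$, and $\theta(w,t)$ is isolated in the fibre of $Y_i$ over $t$. By continuity, $\theta(w,\cdot)$ is one of the analytic functions of Step 1. The derivative with respect to $u$ of the right side of (3.3) has norm at most $1/2$. The implicit function theorem therefore shows that $F'\mapsto g_{F'}(w)=h_{F'}(u)$ is $C^1$. This is (b).

Since $Y_i$ is trivial over a neighbourhood of $t_0$, the fibre of $\operatorname{cl}Y_i$ over $t_0$ is the closure of the fibre of $Y_i$. So (c) holds at $F_*$, and $g_F$ transports it to every $F\in\mathcal B$.

Let $\mathcal U$ be the union of the balls $\mathcal B$ over all $F_1$ and all admissible $t_0$. It is open. For every $F_1$, it contains $F_1+\sum_jt_jv_j$ for almost every $t$. Hence it is generic. ∎

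Local minimality is not determined by finitely many derivatives at a point. The next lemma shows that local minimizers nevertheless form a pointwise family on a generic set. We return to the box $K$ of Assumption 3.1 and introduce the following sets.

- $\operatorname{Feas}(F)$ is the set of feasible points of $P(F)$ in $K$.
- $\operatorname{Loc}(F)$ is the set of local minimizers of $P(F)$ that lie in $X$.
- $\operatorname{Glob}(F)$ is the set of minimizers of $f$ over $\operatorname{Feas}(F)\cap X$.

**Lemma 3.4.** *There are pointwise families $S$ and $R$ on $K$ such that the following hold for all $F$ in a generic set.*

*(a) $S(F)=\operatorname{Loc}(F)$.*

*(b) $R(F)$ is compact, $\operatorname{Glob}(F)\subset R(F)\subset\operatorname{Feas}(F)\cap X$, and $f(R(F))$ is finite.*

**Proof.** Apply Lemma 3.2 to the operator $TF=F$, and let $\sigma_F(x)=(x,a_F(x))$. Then $\operatorname{Feas}(F)=\sigma_F^{-1}(Z)$ for a definable set $Z\subset K\times\mathbb R^m$. Partition $Z$ into finitely many analytic cells, each contained in $X\times\mathbb R^m$ or disjoint from it. For $x\in\operatorname{Feas}(F)$, let $\mathcal T_x$ be the tangent space at $\sigma_F(x)$ of the cell containing that point. Define

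$$\begin{aligned}
\operatorname{Nt}(F)&=\{x\in\operatorname{Feas}(F):\ \operatorname{im}D\sigma_F(x)+\mathcal T_x\ne\mathbb R^{n+m}\},\\
\operatorname{Cr}(F)&=\{x\in\operatorname{Feas}(F):\ \nabla f(x)\cdot d=0\text{ whenever }D\sigma_F(x)d\in\mathcal T_x\}.
\end{aligned}$$

Both are given by definable conditions on $(x,a_F(x),Da_F(x),\nabla f(x))$, so both families are pointwise.

Fix $F$. By (3.1), $\operatorname{Nt}(F+\sum_jt_jv_j)$ is empty exactly when $t$ is a regular value of the map $(x,b)\mapsto b-a_F(x)$ on every cell. By Sard's theorem this holds for almost every $t$. Thus $\operatorname{Nt}$ is empty on a dense subset of $\mathcal A$. By Lemma 3.3(a), emptiness of $\operatorname{Nt}$ is a locally constant property on a generic set $\mathcal U_1$. Hence $\operatorname{Nt}(F)=\emptyset$ for all $F\in\mathcal U_1$.

For such $F$, the preimages of the cells under $\sigma_F$ are analytic submanifolds that partition $\operatorname{Feas}(F)$. The set $\operatorname{Cr}(F)$ consists of the critical points of $f$ on these submanifolds. Each submanifold lies in $X$ or is disjoint from it, so $\operatorname{Cr}(F)$ contains both $\operatorname{Loc}(F)$ and $\operatorname{Glob}(F)$. The set $f(\operatorname{Cr}(F))$ is definable, and it is null by Sard's theorem. It is therefore finite.

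By Lemma 3.3(c), there is a pointwise family $R$ equal to $\operatorname{cl}(\operatorname{Cr}(F)\cap X)$ on a generic set. Since $\operatorname{Feas}(F)$ is closed and $f$ is continuous, this proves (b).

For (a), consider the pointwise family on $K\times K$ given by

$$J(F)=\{(x,y):x\in\operatorname{Cr}(F),\ y\in\operatorname{Feas}(F),\ f(y)<f(x)\}.$$

Let $\bar J$ be the pointwise family that equals its closure on a generic set, and put

$$S(F)=\{x\in\operatorname{Cr}(F)\cap X:(x,x)\notin\bar J(F)\}.$$

Take $F$ in the intersection of these generic sets, and let $x\in\operatorname{Cr}(F)\cap X$. If $x$ is not a local minimizer, there are feasible $y_k\to x$ with $f(y_k)<f(x)$. They eventually lie in $K$, so $(x,x)\in\operatorname{cl}J(F)$.

Conversely, suppose $(x_k,y_k)\in J(F)$ tends to $(x,x)$. Since $f(\operatorname{Cr}(F))$ is finite, $f(x_k)=f(x)$ for large $k$. Then $f(y_k)<f(x)$, and $x$ is not a local minimizer. ∎

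By a *solution set* $\Sigma(F)$ we mean any one of the following subsets of $X$: the feasible points; the $\tau$-stationary points or the $\tau$-type Fritz John points, for $\tau\in\{W,A,C,M,S\}$; $\operatorname{Loc}(F)$; or $\operatorname{Glob}(F)$.

**Theorem 3.1.** *Under Assumption 3.1 there is a generic class $\mathcal G\subset\mathcal P$ with the following property. For each $\pi\in\mathcal G$ there are $\delta,L>0$ such that, almost surely, whenever $e_N<\delta$ there is a bi-Lipschitz homeomorphism $h_N:X\to X$ with*

$$\sup_{x\in X}|h_N(x)-x|\le Le_N,\qquad h_N\big(\Sigma(F_\pi)\big)=\Sigma(F_N)\quad\text{for every solution set }\Sigma .$$

*Almost surely, $e_N<\delta$ for all large $N$.*

**Proof.** Apply Lemma 3.3 on $K$ to the following pointwise families: the constant family $X$; the feasible, stationary and Fritz John points in $X$; and the families $S$ and $R$ of Lemma 3.4. Apply it also on $K\times K$ to

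$$D(F)=\{(x,y)\in R(F)\times R(F):f(y)<f(x)\}.$$

Let $\mathcal U$ be the intersection of the two resulting generic sets with that of Lemma 3.4. By Lemma 3.1, the class $\mathcal G=\{\pi:F_\pi\in\mathcal U\}$ is generic.

Fix $F=F_\pi\in\mathcal U$, and let $F'\in\mathcal U$ be close to $F$, with objective $f'$. The map $h=h_{F'}$ from the first application preserves $X$. It carries $\Sigma(F)$ onto $\Sigma(F')$ for every solution set, except possibly $\operatorname{Glob}$.

By Lemma 3.4(b), $\operatorname{Glob}(F)$ is the set of minimizers of $f$ on $R(F)$. Likewise, $\operatorname{Glob}(F')$ is the set of minimizers of $f'$ on $R(F')=h(R(F))$. If $R(F)$ is empty, there is nothing to prove. Otherwise choose $\eta>0$ smaller than every gap between distinct values of $f$ on $R(F)$.

For $F'$ close enough to $F$, we have $|f'\circ h-f|<\eta/4$ on $K$. Hence $\operatorname{Glob}(F')\subset h(\operatorname{Glob}(F))$, and any two values of $f'$ on $h(\operatorname{Glob}(F))$ differ by less than $\eta/2$.

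On the other hand, every pair in $D(F')$ is within $O(\|F'-F\|)$ of a pair in $D(F)$. For $F'$ close enough to $F$, every $(x,y)\in D(F')$ therefore satisfies $f'(x)-f'(y)>\eta/2$. So $f'$ is constant on $h(\operatorname{Glob}(F))$, and this set equals $\operatorname{Glob}(F')$.

Choose $\delta$ so small that all of this holds for $\|F'-F\|<\delta$. By Lemma 3.1 we may take $F'=F_N$ and let $h_N$ be the restriction of $h_{F_N}$ to $X$. ∎

Let $d_N$ be the Hausdorff distance between $\Sigma(F_N)$ and $\Sigma(F_\pi)$. It is zero if both sets are empty and infinite if exactly one is. Probabilities below are outer probabilities.

**Corollary 3.1.** *Let Assumption 3.1 hold, let $\pi\in\mathcal G$, and let $\Sigma$ be a solution set.*

*(a) Almost surely $d_N\to0$, and the cluster points of sequences $x^N\in\Sigma(F_N)$ form exactly $\operatorname{cl}\Sigma(F_\pi)$. In particular, they all belong to $\Sigma(F_\pi)$ if this set is closed.*

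*(b) If $E_\pi[\kappa^2]<\infty$, then $d_N=O_P(N^{-1/2})$, and $d_N=O(\sqrt{\log\log N/N})$ almost surely. Each isolated point $x^*$ of $\Sigma(F_\pi)$ has a neighbourhood that almost surely contains exactly one point $x^N$ of $\Sigma(F_N)$ for all large $N$. Moreover, $\sqrt N(x^N-x^*)$ converges in distribution to a centred, possibly degenerate, normal vector.*

*(c) If $E_\pi[e^{s\kappa}]<\infty$ for some $s>0$, there are $c,\varepsilon_0>0$ such that $\Pr(d_N>\varepsilon)\le2e^{-cN\varepsilon^2}$ for all $N$ and all $0<\varepsilon\le\varepsilon_0$.*

**Proof.** Theorem 3.1 gives $d_N\le Le_N$ when $e_N<\delta$, and (a) follows.

The rates in (b) follow from $E[e_N^2]=N^{-1}E\|\Phi(\cdot,\xi)-F_\pi\|^2$ and the law of the iterated logarithm in Hilbert space [11, Chapter 8]. For an isolated point $x^*$, the unique nearby point is $x^N=h_{F_N}(x^*)$. By Lemma 3.3(b), this is a $C^1$ function of $F_N$ near $F_\pi$. For $\Sigma=\operatorname{Glob}$, we use here that $x^*$ is also isolated in $R(F_\pi)$, because $f$ takes finitely many values on that set. The central limit theorem in Hilbert space [11, Chapter 10] and the delta method give the normal limit.

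For (c), Bernstein's inequality in Hilbert space [19] gives $\Pr(e_N\ge r)\le2e^{-c'Nr^2}$ for $0<r\le\delta$, with some $c'>0$. Take $r=\varepsilon/L$. ∎

The exponent $1/2$ cannot be improved in general, as the objective $(x-\xi)^2$ shows.

We now allow data that are only continuously differentiable, and estimators that satisfy (2.1) only approximately. Fix $I\subset\{1,\dots,l\}$ and $\tau\in\{W,A,C,M\}$.

**Assumption 3.2.** The functions $f$ and $G_i,H_i$, $i\notin I$, are measurable in $\xi$. For $\pi$-almost every $\xi$ they are $C^1$ in $x$ on a fixed neighbourhood of $X$. On that neighbourhood, they and their gradients are bounded by a $\pi$-integrable function of $\xi$.

**Theorem 3.2.** *Let Assumption 3.1 hold with $\Phi$ replaced by $(G_i,H_i)_{i\in I}$. There is a generic class $\mathcal G_I\subset\mathcal P$, independent of the objective and of the other constraints, with $\mathcal G_\emptyset=\mathcal P$, such that the following hold almost surely when $\pi\in\mathcal G_I$ and Assumption 3.2 holds.*

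*(a) Let $x^N\in X$ be feasible for $P(F_N)$. Let $\lambda_0^N\ge0$, and let $\lambda^N$ obey the sign rules of type $\tau$ at $x^N$. Suppose that $|(\lambda_0^N,(\lambda_i^N)_{i\notin I})|=1$ and that the residual in (2.1) for $F_N$ tends to zero. Then every cluster point $x^*$ of $(x^N)$ at which $F_\pi$ satisfies (Q1) and (Q2) is $\tau$-stationary for (1.1).*

*(b) Let $I=\{1,\dots,l\}$, and suppose (Q1) fails at a feasible $x^*\in X$. Then there is a deterministic linear objective for which $x^*$ is not $\tau$-stationary but is the limit of a sequence as in (a).*

**Proof.** Form $\mathcal A$ from the pairs indexed by $I$. The sets

$$\Gamma(F)=\{(x,v)\in X\times[-1,1]^n:v\in Q(F,x)\}$$

depend only on these pairs and form a pointwise family. Lemmas 3.3 and 3.1 give a generic class $\mathcal G_I$ such that, for $\pi\in\mathcal G_I$, the Hausdorff distance between $\Gamma(F_N)$ and $\Gamma(F_\pi)$ tends to zero almost surely. If $I=\emptyset$, both sets equal $X\times\{0\}$, and we take $\mathcal G_I=\mathcal P$. By the uniform law of large numbers, $F_N$ and $\nabla F_N$ also converge uniformly on $X$, almost surely.

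(a) Pass to a subsequence along which $x^N\to x^*$, $\lambda_0^N\to\lambda_0$, and $\lambda_i^N\to\lambda_i$ for $i\notin I$. The point $x^*$ is feasible. The limits have norm one and obey the sign rules at $x^*$, by the closedness noted after Definition 2.1.

Let $v^N\in Q(F_N,x^N)$ be the part of the sum in (2.1) indexed by $I$. Since the residual tends to zero, $v^N$ converges to

$$v=\lambda_0\nabla f(x^*)-\sum_{i\notin I}\big(\lambda_i^G\nabla G_i(x^*)+\lambda_i^H\nabla H_i(x^*)\big),$$

where $(f,G,H)=F_\pi$. Choose $c>0$ so that $(x^N,cv^N)\in\Gamma(F_N)$ along the subsequence. Then $(x^*,cv)$ is a limit of points of $\Gamma(F_\pi)$, and (Q1) gives $v\in Q(F_\pi,x^*)$.

A representation of $v$ supplies multipliers $\lambda_i$, $i\in I$, for which (2.1) holds at $x^*$. If $\lambda_0=0$, the resulting multiplier is abnormal and is nonzero outside $I$, contrary to (Q2). So $\lambda_0>0$, and $x^*$ is $\tau$-stationary.

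(b) Take $(y^k,w^k)\to(x^*,w)$ violating (Q1), scaled so that $(y^k,w^k)\in\Gamma(F_\pi)$. By Hausdorff convergence there are $(x^N,v^N)\in\Gamma(F_N)$ that tend to $(x^*,w)$. For $f(x)=w\cdot x$ and $\lambda_0^N=1$, the residual is $w-v^N\to0$. But $x^*$ is not $\tau$-stationary, because $w\notin Q(F_\pi,x^*)$. ∎

**Remark 1.** Take $I=\emptyset$, $\tau\in\{C,A\}$ and zero residuals. Theorem 3.2(a) then gives Theorems 3.1 and 3.2 of [24], since the Lipschitz hypothesis there implies Assumption 3.2 on a small box about $x^*$. At the other extreme, let all constraints be analytic and let $\pi$ be generic. Then (Q1) is necessary and sufficient for consistency at $x^*$ of inexact stationary estimators for all $C^1$ objectives.

## 4 Conclusion

For analytic integrands and a generic distribution, the unmodified SAA problem eventually reproduces the stationary points and minimizers of (1.1) in a given box, up to a small bi-Lipschitz deformation. This requires no constraint qualification, and it covers models in which NNAMCQ fails for every distribution. Examples 2.1–2.3 show that exceptional distributions exist, that the class of distributions cannot be arbitrary, and that analyticity cannot be weakened to smoothness.

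The proof does not compute the exceptional class or the constants $\delta$ and $L$. In particular, it does not decide whether a prescribed distribution is exceptional. Effective criteria and bounds, at least for polynomial integrands, would be a natural next step.
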